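# A Short Convergence and Rate of Convergence Proof for Least Squares Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the least squares policy evaluation method LSPE(λ) with a constant stepsize, for finite Markov chains with discounted or average cost. Yu and Bertsekas proved that it converges, stays within $O(1/t)$ of LSTD(λ), and therefore has the same asymptotic rate of convergence. We give a short, self-contained proof of their theorem for the full range of parameters, periodic chains included. Stability of the limiting iteration follows from expanding one square. Convergence and its rate then follow together from one linear recursion, for the unnormalized residual of the sampled Bellman equation.

## 1 Introduction

We study the evaluation of a fixed policy in a finite Markov decision process, using a linear combination of basis functions and one simulated trajectory. The basic method is Sutton's TD(λ) [1], analyzed by Tsitsiklis and Van Roy for discounted [2] and average cost [3] problems. Two least squares methods aim at the same limit by accumulating a sampled linear equation. LSTD(λ), due to Bradtke and Barto [4] and Boyan [5], solves this equation after every transition. LSPE(λ), due to Bertsekas and Ioffe [6], takes one step of an iterative solver.

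For discounted problems, convergence of LSPE(λ) was established by Nedić and Bertsekas [7] for diminishing stepsizes, and by Bertsekas, Borkar, and Nedić [8] for constant ones. Yu and Bertsekas [9, Props. 2, 5, 6] proved convergence for the average cost problem. They also showed, for both criteria, that the two methods differ by $O(1/t)$, so that a central limit theorem for LSTD(λ) passes to LSPE(λ). These statements form the theorem reproved here. Together with Konda's analysis of LSTD(λ) [10], they show that the rate of LSPE(λ) is optimal among TD methods. Later, Bertsekas [11] treated more general scalings of the iteration. Chandak, Borkar, and Dolhare [12] derived convergence from concentration bounds in the discounted, diminishing stepsize case, taking the spectral bound from [8].

The simplest complete proof that we know of is the one in [9]. We keep its plan, which is to bound a spectral radius, choose an adapted norm, and compare with LSTD(λ). We replace its two main arguments.

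The first concerns the spectral radius. In [9], the nonexpansiveness lemma of [2] and two further lemmas transfer eigenvalues of modulus one from a projected matrix to a stochastic matrix. Perron–Frobenius theory is then applied, with a separate argument for damping. We instead write $1-|\nu|^2$, for each eigenvalue $\nu$, as a sum of squares over the transitions of a chain. The bound and its equality case can both be read from this formula, and no projection operator is needed. The formula is a variant of the Dirichlet form identity, used in TD analysis by Ollivier [13] and by Liu and Olshevsky [14]. The stepsize is absorbed into the chain by the classical aperiodicity transformation (Schweitzer [15]); a related device appears in [9, Prop. 4].

The second concerns the sample paths. In [9], one recursion gives convergence, the Sherman–Morrison formula bounds the increments of LSTD(λ), and a second recursion gives the $O(1/t)$ estimate. We show only that the unnormalized residual is bounded. This gives both conclusions, and no difference of inverse matrices has to be estimated. The residual is not a new object. It is the vector updated recursively in the iLSTD algorithm of Geramifard, Bowling, and Sutton [16], and Wang and Bertsekas [17] study residuals of simulation-based iterations for singular systems. A recursion of similar form defines the matrix momentum method of Devraj, Bušić, and Meyn [18], who prove a mean square $O(1/t)$ coupling for an idealized version with martingale difference noise.

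Section 2 defines the algorithms and computes the limits of their coefficients. The theorem consists of Prop. 1 in Section 3 and Prop. 2 in Section 4. Section 5, which the theorem does not need, recovers supplementary results of [9] by the same calculations.

## 2 Preliminaries: the Algorithms and Their Limiting Equation

Let $x_0,x_1,\ldots$ be a Markov chain on $\{1,\ldots,n\}$ with transition matrix $P$ and any initial distribution.

**Assumption 1.** *The matrix $P$ is irreducible. It may be periodic.*

Let $\pi$ be the invariant distribution, whose entries are positive, and let $D=\mathrm{diag}(\pi)$. A transition from $i$ to $j$ costs $g(i,j)$, and $g$ also denotes the vector with components $\sum_jP_{ij}g(i,j)$. A prime denotes transposition, $e$ is the vector of ones, and $\sigma(\cdot)$ is the spectral radius.

The basis functions are the columns of a real $n\times s$ matrix $\Phi$, whose $i$th row is $\phi(i)'$. We write $S$ for their real span and $S_{\mathbb C}$ for their complex span.

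**Assumption 2.** *The matrix $\Phi$ has rank $s$. In the average cost case, also $e\notin S$.*

Taking real parts shows that $e\notin S$ implies $e\notin S_{\mathbb C}$. Thus, in the average cost case, $S_{\mathbb C}$ contains no nonzero constant vector.

### 2.1 The LSPE(λ) and LSTD(λ) Algorithms

We use one notation for both criteria.

- In the *discounted case*, $\beta\in[0,1)$, $\lambda\in[0,1]$, and $\eta_t=\eta^*=0$.
- In the *average cost case*, $\beta=1$, $\lambda\in[0,1)$, $\eta_t=\frac1{t+1}\sum_{k=0}^tg(x_k,x_{k+1})$, and $\eta^*=\pi g$.

In both cases $\alpha=\beta\lambda$ is less than 1. With the convention $0^0=1$, define

$$
z_t=\sum_{m=0}^t\alpha^m\phi(x_{t-m}),\qquad B_t=\sum_{k=0}^t\phi(x_k)\phi(x_k)',
$$

$$
A_t=\sum_{k=0}^tz_k\big(\beta\phi(x_{k+1})-\phi(x_k)\big)',\qquad b_t=\sum_{k=0}^tz_k\big(g(x_k,x_{k+1})-\eta_k\big).
$$

Since $z_t$ and $\eta_t$ are bounded, so are the increments $\Delta A_t=A_t-A_{t-1}$ and $\Delta b_t=b_t-b_{t-1}$.

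LSPE(λ) with stepsize $\gamma$ and LSTD(λ) are, respectively,

$$
r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\qquad \hat r_{t+1}=-A_t^{-1}b_t. \tag{1}
$$

These are iterations (22) and (31) of [9], with the normalizing factors cancelled. When a required inverse does not exist, the iterate may be given any value, for example by using a pseudoinverse. We will see that, with probability 1, this happens only finitely often.

### 2.2 The Limiting Equation

Let $B=\Phi'D\Phi$, which is positive definite, and let

$$
A=\sum_{m=0}^\infty\alpha^m\,\Phi'DP^m(\beta P-I)\Phi,\qquad b=\sum_{m=0}^\infty\alpha^m\,\Phi'DP^m(g-\eta^*e).
$$

The equation $Ar+b=0$ is the projected Bellman equation. Collecting powers of $P$ gives

$$
A=\Phi'D(\rho Q-I)\Phi,\qquad Q=(1-\alpha)\sum_{m=0}^\infty\alpha^mP^{m+1},\qquad \rho=\frac{(1-\lambda)\beta}{1-\lambda\beta}. \tag{2}
$$

The matrix $Q$ is stochastic and satisfies $\pi Q=\pi$. If $\alpha>0$, all its entries are positive. We have $0\le\rho<1$ in the discounted case and $\rho=1$ in the average cost case.

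The following law of large numbers is standard (cf. [3, 7]). We include a proof for completeness.

**Lemma 1.** *Under Assumption 1, $A_t/t\to A$, $B_t/t\to B$, and $b_t/t\to b$ with probability 1.*

*Proof.* By the ergodic theorem for finite irreducible chains, the time average of any function of a fixed number of consecutive states converges with probability 1 to its stationary expectation. (Apply [19, Theorem 1.10.2] to the irreducible chain of blocks of positive probability.) Hence $B_t/t\to B$ and $\eta_t\to\eta^*$. Next,

$$
\frac{A_t}t=\sum_{m=0}^\infty\alpha^m\Big[\frac1t\sum_{k=m}^t\phi(x_{k-m})\big(\beta\phi(x_{k+1})-\phi(x_k)\big)'\Big],
$$

$$
\frac{b_t}t=\sum_{m=0}^\infty\alpha^m\Big[\frac1t\sum_{k=m}^t\phi(x_{k-m})\big(g(x_k,x_{k+1})-\eta_k\big)\Big].
$$

With probability 1, for every $m$ the brackets converge to $\Phi'DP^m(\beta P-I)\Phi$ and $\Phi'DP^m(g-\eta^*e)$, respectively. They are bounded uniformly in $m$ and $t\ge1$, so we may pass to the limit term by term. □

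## 3 Convergence of the Limiting Iteration

The admissible stepsizes are those of [9, Condition 1]. In particular, the average cost part below is the union of cases (i)–(iv) of [9, Prop. 2].

**Condition 1.** *Assumptions 1 and 2 hold. In the discounted case, $0<\gamma<2/(1+\rho)$. In the average cost case, $0<\gamma\le1$ and at least one of the following holds:*

*(a) $\lambda>0$, or $\gamma<1$, or $P$ is aperiodic;*

*(b) $S_{\mathbb C}$ contains no eigenvector of $P$ whose eigenvalue $\nu$ satisfies $|\nu|=1$ and $\nu\ne1$.*

All cases will follow from one identity.

**Lemma 2.** *Let $R$ be a stochastic matrix with $\pi R=\pi$, and let $\nu$ be an eigenvalue of $B^{-1}\Phi'DR\Phi$. Then there is a nonzero $f\in S_{\mathbb C}$ such that*

$$
1-|\nu|^2=\sum_{i,j}\pi(i)R_{ij}\,\big|f(j)-\nu f(i)\big|^2. \tag{3}
$$

*Proof.* Take a corresponding eigenvector $v$, scaled so that $f=\Phi v$ satisfies $\sum_i\pi(i)|f(i)|^2=1$. Multiplying $\Phi'DR\Phi v=\nu Bv$ on the left by the conjugate transpose of $v$ gives

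$$
\sum_{i,j}\pi(i)R_{ij}\,\overline{f(i)}f(j)=\nu.
$$

Both marginals of the weights $\pi(i)R_{ij}$ equal $\pi$. The right side of (3) therefore expands to $1-2\,\mathrm{Re}(\bar\nu\nu)+|\nu|^2=1-|\nu|^2$. □

**Proposition 1.** *Under Condition 1, $\sigma(I+\gamma B^{-1}A)<1$. In particular, $A$ is invertible.*

*Proof.* By (2),

$$
I+\gamma B^{-1}A=(1-\gamma)I+\gamma\rho\,B^{-1}\Phi'DQ\Phi. \tag{4}
$$

In the discounted case, Lemma 2 with $R=Q$ bounds the spectral radius by $|1-\gamma|+\gamma\rho<1$.

In the average cost case, the matrix (4) equals $B^{-1}\Phi'DR\Phi$, where $R=(1-\gamma)I+\gamma Q$. This $R$ is stochastic and preserves $\pi$. It is irreducible because $R\ge\gamma(1-\lambda)P$ entrywise. Suppose that (4) has an eigenvalue $\nu$ with $|\nu|\ge1$. Then (3) forces $|\nu|=1$ and

$$
f(j)=\nu f(i)\qquad\text{whenever }R_{ij}>0. \tag{5}
$$

We show that $f$ is constant, which contradicts Assumption 2.

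If (a) holds, $R$ is aperiodic: either its diagonal is positive, or it inherits aperiodicity from $P$. So some power $R^m$ has only positive entries. Applying (5) along paths of length $m$ gives $f(j)=\nu^mf(i)$ for all $i$ and $j$, so $f$ is constant.

If (a) fails, then $R=P$, and (5) gives $Pf=\nu f$. By (b), $\nu=1$, so $f$ is constant by (5) and irreducibility.

Finally, if $A$ were singular, (4) would have the eigenvalue 1. □

**Remark 1.** In the average cost case with $0<\gamma\le1$, the spectral bound fails if both (a) and (b) fail. Indeed, we then have $\lambda=0$, $\gamma=1$, and $P\Phi v=\nu\Phi v$ for some $v\neq0$ and $|\nu|=1$, so $(I+B^{-1}A)v=\nu v$. Case (iii) of [9, Prop. 2] is worded in terms of $S$, but its proof uses $S_{\mathbb C}$, and it must be read that way. For example, take the deterministic cycle on three states and $S=\{f\mid e'f=0\}$. The eigenvectors for the two nonreal eigenvalues lie in $S_{\mathbb C}$ but not in $S$.

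## 4 Convergence and Rate of Convergence of LSPE(λ)

We now prove the main result. Let $r^*=-A^{-1}b$.

**Proposition 2.** *Let Condition 1 hold. For every initial vector $r_0$:*

*(i) $r_t\to r^*$ and $\hat r_t\to r^*$ with probability 1;*

*(ii) $\sup_t\,t\,\|r_t-\hat r_t\|<\infty$ with probability 1;*

*(iii) if $\sqrt t\,(\hat r_t-r^*)$ converges in distribution to $\mathcal N(0,\Sigma_0)$, then so does $\sqrt t\,(r_t-r^*)$.*

*Proof.* The matrix $M=I+\gamma AB^{-1}=B(I+\gamma B^{-1}A)B^{-1}$ has spectral radius less than 1 by Prop. 1. Choose a vector norm whose induced matrix norm satisfies $\|M\|<1$; one such norm is $\|y\|=\sum_{k\ge0}\|M^ky\|_2$.

Fix a sample path on which the limits of Lemma 1 hold. Since $A$ and $B$ are invertible, so are $A_t$ and $B_t$ for all large $t$, and

$$
A_t^{-1}=O(1/t),\qquad \hat r_t\to r^*,\qquad M_t:=I+\gamma A_tB_t^{-1}\to M. \tag{6}
$$

Consider the residual $w_t=A_{t-1}r_t+b_{t-1}$. For large $t$,

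$$
r_t=\hat r_t+A_{t-1}^{-1}w_t. \tag{7}
$$

Multiply the LSPE(λ) iteration (1) by $A_t$, add $b_t$, and then substitute (7):

$$
\begin{aligned}
w_{t+1}&=M_t(A_tr_t+b_t)=M_t(w_t+\Delta A_t\,r_t+\Delta b_t)\\
&=M_t\big(I+\Delta A_t\,A_{t-1}^{-1}\big)\,w_t+M_t\big(\Delta A_t\,\hat r_t+\Delta b_t\big).
\end{aligned} \tag{8}
$$

The increments $\Delta A_t$ and $\Delta b_t$ are bounded. So by (6), the matrix multiplying $w_t$ in the last line tends to $M$, and the other term is bounded. Hence there are $q<1$, $C$, and $t_0$ such that

$$
\|w_{t+1}\|\le q\|w_t\|+C,\qquad t\ge t_0.
$$

By induction, $\|w_t\|\le\max\{\|w_{t_0}\|,\,C/(1-q)\}$ for $t\ge t_0$.

Now (6) and (7) give $r_t-\hat r_t=O(1/t)$, which proves (i) and (ii). In particular, $\sqrt t\,(r_t-\hat r_t)\to0$ with probability 1. Adding such a sequence does not change a limit in distribution (Slutsky's theorem), which proves (iii). □

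**Remark 2.** Part (iii) has the same hypothesis and conclusion as [9, Prop. 6], and it yields optimality in the same way. Konda's results [10, Theorems 6.1 and 6.3], as summarized in [9, Remark 4], are the following.

- LSTD(λ) satisfies the hypothesis of (iii) with $\Sigma_0=A^{-1}\Gamma(A')^{-1}$, where $\Gamma$ is the covariance of the Gaussian limit of $(A_tr^*+b_t)/\sqrt t$.
- If recursive TD(λ) with stepsizes $\delta_t$ has an error that, divided by $\sqrt{\delta_t}$, converges in distribution to $\mathcal N(0,\Sigma)$, and if $\delta_{t+1}^{-1}-\delta_t^{-1}\to c$, then $\Sigma-c\Sigma_0$ is positive semidefinite.

These results concern only LSTD(λ) and TD(λ), and our proofs do not use them. In the average cost case Konda takes $\eta_t\equiv\eta^*$. Our proofs cover that choice, since they require of $\eta_t$ only that it converge to $\eta^*$ with probability 1.

## 5 Extensions

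### 5.1 Variants of the Iteration

Suppose the stepsize $\gamma_t$ varies in an interval $[\underline\gamma,\gamma]$, where $\underline\gamma>0$ and $\gamma$ satisfies Condition 1 (cf. [9, Remarks 2 and 6]). Since

$$
I+\gamma_tAB^{-1}=\Big(1-\frac{\gamma_t}\gamma\Big)I+\frac{\gamma_t}\gamma M,
$$

the norm of this matrix is at most $1-(\underline\gamma/\gamma)(1-\|M\|)<1$. The matrix multiplying $w_t$ in (8) differs from it by $o(1)$. So Prop. 2 holds with the same proof and the same norm.

One may also replace $\eta_k$ by $\eta_t$ in the definition of $b_t$ (cf. [9, footnote 1]). This changes $b_t$ by $\sum_{k\le t}z_k(\eta_k-\eta_t)=o(t)$. It changes $\Delta b_t$ by $(\eta_{t-1}-\eta_t)\sum_{k<t}z_k$, which is bounded because $\eta_t-\eta_{t-1}=O(1/t)$. Again the proof is unchanged.

### 5.2 Contraction in the Weighted Euclidean Norm

Consider the average cost case. Let $\|f\|_\pi^2=f'Df$, and let $\Pi=\Phi B^{-1}\Phi'D$ be the corresponding orthogonal projection onto $S$. The damped projected Bellman mapping has linear part $L=(1-\gamma)I+\gamma\Pi Q$. Prop. 4 of [9] states that, for $0<\gamma\le1$, it is a contraction in $\|\cdot\|_\pi$ whenever $\lambda>0$ or $\gamma<1$.

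This too follows by expanding squares. For $f\in\mathbb R^n$, put $h=\Pi Qf$, so that $h'DQf=\|h\|_\pi^2$. Then

$$
\|f\|_\pi^2-\|Lf\|_\pi^2=\gamma\sum_{i,j}\pi(i)Q_{ij}\big(f(j)-h(i)\big)^2+\gamma(1-\gamma)\|f-h\|_\pi^2.
$$

Suppose that the right side vanishes. If $\lambda>0$, then $f(j)=h(i)$ for all $i$ and $j$. If $\gamma<1$, then $f=h$, and $f(j)=f(i)$ whenever $Q_{ij}>0$. In either case $f=h$ is a constant vector in $S$, so $f=0$. Compactness of the unit sphere gives $\|L\|_\pi<1$.

## 6 Concluding Remarks

The theorem of Yu and Bertsekas rests on two identities. Identity (3) shows that an eigenvalue of modulus one requires a function in the span of the basis whose phase advances by a fixed angle at every transition. Identity (8) shows that LSPE(λ) keeps the residual bounded while the coefficients of the sampled equation grow linearly, which accounts for the $O(1/t)$ distance from LSTD(λ).

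The second argument is deterministic. It uses only the limits in Lemma 1, bounded increments, and the spectral bound, so it applies to any sampled linear equation with these properties. As in [9], the constant in the $O(1/t)$ estimate depends on the sample path.

## References

[1] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, pp. 9–44, 1988.

[2] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 674–690, 1997.

[3] J. N. Tsitsiklis and B. Van Roy, "Average cost temporal-difference learning," *Automatica*, vol. 35, pp. 1799–1808, 1999.

[4] S. J. Bradtke and A. G. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, vol. 22, pp. 33–57, 1996.

[5] J. A. Boyan, "Least-squares temporal difference learning," in *Proc. 16th Int. Conf. Machine Learning*, 1999.

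[6] D. P. Bertsekas and S. Ioffe, "Temporal differences-based policy iteration and applications in neuro-dynamic programming," MIT, Report LIDS-P-2349, 1996.

[7] A. Nedić and D. P. Bertsekas, "Least squares policy evaluation algorithms with linear function approximation," *Discrete Event Dynamic Systems*, vol. 13, pp. 79–110, 2003.

[8] D. P. Bertsekas, V. S. Borkar, and A. Nedić, "Improved temporal difference methods with linear function approximation," MIT, Report LIDS-P-2573, 2003.

[9] H. Yu and D. P. Bertsekas, "Convergence results for some temporal difference methods based on least squares," *IEEE Trans. Automat. Contr.*, vol. 54, no. 7, pp. 1515–1531, 2009. Numbering follows LIDS Report 2697, revised August 2008.

[10] V. R. Konda, "Actor-critic algorithms," Ph.D. dissertation, MIT, 2002.

[11] D. P. Bertsekas, "Temporal difference methods for general projected equations," *IEEE Trans. Automat. Contr.*, vol. 56, no. 9, pp. 2128–2139, 2011.

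[12] S. Chandak, V. S. Borkar, and H. Dolhare, "A concentration bound for LSPE(λ)," arXiv:2111.02644, 2021.

[13] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869, 2018.

[14] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," arXiv:2010.14657, 2020.

[15] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming," *J. Math. Anal. Appl.*, vol. 34, pp. 495–501, 1971.

[16] A. Geramifard, M. Bowling, and R. S. Sutton, "Incremental least-squares temporal difference learning," in *Proc. 21st National Conf. Artificial Intelligence (AAAI)*, pp. 356–361, 2006.

[17] M. Wang and D. P. Bertsekas, "On the convergence of simulation-based iterative methods for solving singular linear systems," *Stochastic Systems*, vol. 3, no. 1, pp. 38–95, 2013.

[18] A. M. Devraj, A. Bušić, and S. P. Meyn, "Optimal matrix momentum stochastic approximation and applications to Q-learning," arXiv:1809.06277, 2018.

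[19] J. R. Norris, *Markov Chains*. Cambridge: Cambridge University Press, 1997.
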